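# Limits of moment-based estimation for hypoelliptic multivariate Pearson diffusions

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional moments of a multivariate Pearson diffusion can be computed exactly. The Strang splitting estimator uses the first two, and one might expect higher moments to recover whatever information it misses. We show that this can fail for hypoelliptic models. We construct two families of ergodic Pearson diffusions with one unknown drift parameter, completely observed with step $h\le 1$.

The first family has a member for every stratified Lie algebra. Its conditional moments of all orders together carry the full Fisher information if and only if the algebra has step at most two. The share they carry does not depend on $h$, and along an explicit sequence of models it decays faster than exponentially in the dimension. In the second family, of dimension $d\ge2$, the moments up to order $m$ carry a share of exact order $h^{\lceil d/m\rceil-1}$, and the Strang estimator has efficiency of order $h^{d-1}$. We also prove minimax lower bounds, valid for arbitrary estimators, over Markov chains that share the conditional moments of the diffusion.

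**Keywords:** Efficiency, Hypoelliptic diffusion, Martingale estimating function, Moment problem, Multivariate Pearson diffusion, Strang splitting estimator

## 1 Introduction

Stochastic differential equations (SDEs) with state-dependent noise rarely have an explicit transition density, so inference from discrete data must rest on other computable quantities. For Pearson diffusions, these are the conditional moments. The drift is affine and the squared diffusion matrix is quadratic, so the moments up to any order solve a closed linear system (Forman and Sørensen, 2008; Filipović and Larsson, 2016).

Pilipović, Samson and Ditlevsen (2026) use this structure to define the Strang splitting (SS) estimator. They separate an SDE into a nonlinear ordinary differential equation and a multivariate Pearson diffusion. They then replace the transition law of the latter by a Gaussian law with the exact mean and covariance, and state that the resulting estimator is asymptotically efficient. Their assumptions admit hypoelliptic models, but their limiting covariance involves the inverse of the diffusion matrix and so describes only the elliptic case.

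If the Gaussian approximation loses information, the natural remedy is to add higher moments, which are equally explicit. Our aim is to determine how much this can achieve.

For nondegenerate noise, few moments are needed. Kessler (1997) obtained efficiency from a Gaussian contrast, and Sørensen (2024) gave general conditions under which quadratic martingale estimating functions are efficient at high frequency. Jacobsen (2002) showed that small $\Delta$-optimality can be reached with a finite base of test functions, whose size is governed by the dimension of the process.

For hypoelliptic models, Gloter and Yoshida (2021) and Iguchi, Beskos and Graham (2024) developed locally Gaussian contrasts. In their models, the noise acts nondegenerately on a fixed block of coordinates. Pearson-type noise is more general, because the range of the diffusion matrix may turn with the state. Our examples use this freedom.

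For independent data, the Fisher information contained in moments was studied by Kagan (1976) and Jarrett (1984). The work closest to ours is Carron (2011), who showed that the full moment sequence of a lognormal law can miss most of its information. The lognormal law is the transition law of geometric Brownian motion, but there the loss disappears as $h\to0$. We are not aware of an earlier diffusion model in which it survives high-frequency sampling.

We prove the following results, each for a scalar drift parameter and complete observations.

1. We attach an ergodic Pearson diffusion to every stratified Lie algebra. In step one, the first moment is efficient. In step two, no finite order is efficient, but efficiency is approached as the order grows. In step three or more, even all moments together are inefficient. This happens already in dimension four.
2. For an explicit $d$-dimensional model of this kind, the share $\rho_d$ of the information carried by all moments satisfies $\rho_d^{1/d}\to0$. As $h\to0$, the same share bounds every fixed finite base of analytic test functions with polynomially growing derivatives.
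3. For a second $d$-dimensional model, we find the exact rate attainable with moments up to each order $m$. It is the optimal rate if and only if $m\ge d$. The asymptotic variance of the SS estimator exceeds the optimal one by a factor of order $h^{1-d}$.

Section 2 introduces the models and two ways of measuring what moments can deliver. Section 3 states the results. Section 4 proves the result on rates, and Section 5 concludes. The other proofs are in the Supplementary Material.

***Notation.*** Bold letters denote vectors and matrices, and superscript $(j)$ denotes a component. $\mathcal P_m$ is the space of polynomials of degree at most $m$ on $\mathbb R^d$, and $\mathcal P_\infty=\bigcup_m\mathcal P_m$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_r$ for the $L^r$ norm of a random variable, and $\operatorname{av}_Bf$ for the average of $f$ over an interval $B$. Positive constants $c,C$ may change between lines and never depend on $N$ or $h$. We write $a\asymp b$ if $cb\le a\le Cb$.

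## 2 Problem setup

Let $\Theta$ be a bounded open interval. We consider SDEs
$$
\mathrm d\mathbf X_t=(\mathbf A\mathbf X_t+\mathbf c+\theta\mathbf e)\,\mathrm dt+\sum_i(\mathbf v_i+\mathbf B_i\mathbf X_t)\,\mathrm dW^{(i)}_t,\qquad \mathbf X_0=\mathbf x_0\in\mathbb R^d, \tag{1}
$$
in which only $\theta\in\Theta$ is unknown. These are multivariate Pearson diffusions. The data are $\mathbf X_{t_0},\dots,\mathbf X_{t_N}$, with $t_k=kh$ and $0<h\le1$. We denote the transition kernel by $K_\theta$, the invariant law by $\nu_\theta$, and the Fisher information of one transition by $I(h)$.

### 2.1 Examples

#### 2.1.1 Stratified Pearson diffusions

A Lie algebra $\mathfrak g=\mathfrak g_1\oplus\dots\oplus\mathfrak g_s\cong\mathbb R^d$ is stratified of step $s$ if $[\mathfrak g_1,\mathfrak g_j]=\mathfrak g_{j+1}$ for all $j$, where $\mathfrak g_s\neq0$ and $\mathfrak g_{s+1}=0$. Let $\mathbf D$ act on $\mathfrak g_j$ as multiplication by $j$. Choose a basis $(\mathbf v_i)$ of $\mathfrak g_1$ and a nonzero $\mathbf e\in\mathfrak g_s$. The associated diffusion is, in Stratonovich form,
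$$
\mathrm d\mathbf X_t=(\theta\mathbf e-\mathbf D\mathbf X_t)\,\mathrm dt+\sum_i\big(\mathbf v_i+[\mathbf X_t,\mathbf v_i]\big)\circ\mathrm dW^{(i)}_t. \tag{2}
$$
The Itô correction $\frac12\sum_i[[\mathbf X_t,\mathbf v_i],\mathbf v_i]$ is linear, so (2) has the form (1).

Our main example is the filiform algebra of dimension $d\ge4$ and step $d-1$. It has a basis $\mathbf v_1,\dots,\mathbf v_d$ whose only nonzero brackets are $[\mathbf v_j,\mathbf v_1]=-[\mathbf v_1,\mathbf v_j]=\mathbf v_{j+1}$, $2\le j<d$. With $\mathbf e=\mathbf v_d$, the Itô form of (2) is
$$
\begin{aligned}
\mathrm dX^{(j)}&=-X^{(j)}\mathrm dt+\mathrm dW^{(j)}, && j=1,2,\\
\mathrm dX^{(3)}&=-2X^{(3)}\mathrm dt+X^{(2)}\mathrm dW^{(1)}-X^{(1)}\mathrm dW^{(2)},\\
\mathrm dX^{(j)}&=\big(-(j-1)X^{(j)}+\tfrac12X^{(j-2)}+\theta 1_{\{j=d\}}\big)\mathrm dt+X^{(j-1)}\mathrm dW^{(1)}, && 4\le j\le d.
\end{aligned} \tag{3}
$$

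#### 2.1.2 The exponential chain

Let $d\ge2$, and put $X^{(0)}=1$ and $X^{(-1)}=0$. The second model has a single Brownian motion:
$$
\mathrm dX^{(j)}=\big(-jX^{(j)}+(j-1)X^{(j-1)}+\tfrac12X^{(j-2)}+\theta1_{\{j=d\}}\big)\mathrm dt+X^{(j-1)}\mathrm dW,\qquad 1\le j\le d. \tag{4}
$$
Section 4 shows that it is the exponential, as a truncated power series, of a Gaussian process.

### 2.2 Assumptions

The assumptions of Pilipović et al. (2026) are ellipticity or a smooth density (A1), monotonicity and polynomial growth of the coefficients (A2)–(A3), a unique invariant law with the ergodic theorem for continuous functions of polynomial growth (A4), identifiability (A5), and invertibility of the nonlinear flow (A6).

For (1), we linearize the drift around its fixed point, as they describe. The nonlinear part then vanishes and the splitting is exact. The SS estimator $\hat\theta_N^{[\mathrm{SS}]}$ minimizes over $\overline\Theta$ the objective function
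$$
\sum_{k=1}^N\Big(\log\det\boldsymbol\Omega_h(\mathbf X_{t_{k-1}})+\mathbf Z_k^\top\boldsymbol\Omega_h(\mathbf X_{t_{k-1}})^{-1}\mathbf Z_k\Big),\qquad \mathbf Z_k=\mathbf X_{t_k}-\boldsymbol\mu_h(\mathbf X_{t_{k-1}};\theta), \tag{5}
$$
where $\boldsymbol\mu_h$ and $\boldsymbol\Omega_h$ are the exact conditional mean and covariance.

**Proposition 2.1.** *Models (2) and (4) satisfy (A1)–(A6). Their transition densities are smooth and strictly positive, and $\nu_\theta$ has a density and moments of all orders. The covariance $\boldsymbol\Omega_h$ does not depend on $\theta$. The information $I(h)$ is finite, positive, and independent of $\theta$ and of the current state.*

### 2.3 Information in conditional moments

For a linear space $\mathcal F$ of test functions that contains the constants, define
$$
J_{\mathcal F}(h)=\int\sup_{f\in\mathcal F\text{ nonconstant}}\frac{(\partial_\theta K_\theta f(\mathbf x))^2}{K_\theta(f^2)(\mathbf x)-(K_\theta f(\mathbf x))^2}\,\nu_\theta(\mathrm d\mathbf x),\qquad J_m=J_{\mathcal P_m}. \tag{6}
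$$
The integrand is the squared norm of the projection of the score onto the closure of $\mathcal F$ in $L^2(K_\theta(\mathbf x,\cdot))$. Hence $J_{\mathcal F}\le I$.

This is the optimal information of Godambe and Heyde (1987). Consider a martingale estimating function $\sum_kg(\mathbf X_{t_{k-1}},\mathbf X_{t_k};\theta)$, where $g(\mathbf x,\cdot\,;\theta)$ is a finite combination of elements of $\mathcal F$ with coefficients differentiable in $\theta$. Differentiating $K_\theta g=0$ and applying the Cauchy–Schwarz inequality bounds its sandwich variance:
$$
\frac{\mathbb E[g^2]}{N(\mathbb E[\partial_\theta g])^2}\ge\frac1{NJ_{\mathcal F}(h)}.
$$
The coefficients may depend arbitrarily on $\mathbf x$ and $h$. Since $\boldsymbol\Omega_h$ is free of $\theta$, the derivative of (5) is the optimal estimating function for $\mathcal P_1$.

To cover arbitrary estimators, we take the semiparametric view of Chamberlain (1987) and Wefelmeyer (1996). For $1\le m\le\infty$, let $\mathcal M_m(\theta)$ consist of the laws of Markov chains started at $\mathbf x_0$ whose kernel $Q$ satisfies
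$$
Qf=K_\theta f\quad\text{and}\quad Q(f^2)\le2K_\theta(f^2)\qquad\text{for all }f\in\mathcal P_m. \tag{7}
$$
The second condition excludes lower bounds that come merely from inflated variances. Define
$$
\mathcal R_m=\inf_{\hat\theta}\sup_{\theta\in\Theta}\sup_{\mathbb Q\in\mathcal M_m(\theta)}\mathbb E_{\mathbb Q}(\hat\theta-\theta)^2,\qquad \mathcal R_*=\inf_{\hat\theta}\sup_{\theta\in\Theta}\mathbb E_\theta(\hat\theta-\theta)^2,
$$
where the infima run over all estimators. Thus $\mathcal R_m$ is the best accuracy that (7) can guarantee, and $\mathcal R_*$ is the best accuracy in the diffusion model itself.

## 3 Main results

### 3.1 Moments of all orders

**Theorem 3.1 (Efficiency and the step of the algebra).** *In model (2), the ratio $\rho=J_\infty(h)/I(h)$ depends on neither $h$ nor $\theta$. Moreover, $J_m(h)/I(h)\uparrow\rho$ as $m\to\infty$, uniformly in $h$.*

1. *If $s=1$, then $J_1=I$. If $s\ge2$, then $\sup_hJ_m(h)/I(h)<1$ for every finite $m$.*
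2. *We have $\rho=1$ if and only if $s\le2$.*
3. *Let $s\ge2$ and $N\to\infty$, with any $h=h_N\in(0,1]$. Then*
$$
NI(h)\mathcal R_*\to1,\qquad\liminf NI(h)\mathcal R_m\ge1/\rho\quad\text{for every finite }m.
$$
*If $s\ge3$, then also $\liminf NI(h)\mathcal R_\infty>1$.*
4. *Let $\mathcal F$ be a fixed finite-dimensional space of real-analytic functions whose derivatives of every order have polynomial growth. Then $\limsup_{h\to0}J_{\mathcal F}(h)/I(h)\le\rho$.*

The next theorem shows that the gap has no bound within the Pearson class.

**Theorem 3.2 (All moments can miss almost all of the information).** *Let $\rho_d$ be the value of $\rho$ for model (3). Then $\rho_d<1$ for every $d\ge4$, and*
$$
\lim_{d\to\infty}\rho_d^{1/d}=0.
$$

Both theorems are proved in Supplementary Material S1. Given $\epsilon>0$, they provide one ergodic Pearson diffusion in which every polynomial martingale estimating function has efficiency below $\epsilon$. This holds for every degree, all weights and every $h\le1$. In that model, $\liminf\mathcal R_m/\mathcal R_*\ge1/\epsilon$ for every finite $m$.

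**Remark 1.** By part 4, taking moments after a fixed analytic change of variables with polynomially growing derivatives does not help. The proof of part 3 shows what does help: bounded test functions of the innovation, with its $j$-th layer rescaled by a factor of order $h^{-j/2}$.

### 3.2 Moments of bounded order and the Strang splitting estimator

In each model (2), the loss is a constant factor. In model (4), it is a power of $h$.

**Theorem 3.3 (Exact rate for every order).** *Consider model (4) with $d\ge2$. Let $1\le m<\infty$ and $q=\lceil d/m\rceil$. Uniformly in $N\ge1$ and $0<h\le1$,*
$$
I(h)\asymp h^{3-2d},\qquad\frac{J_m(h)}{I(h)}\asymp h^{q-1},\qquad\mathcal R_*\asymp\frac{h^{2d-3}}N,\qquad\mathcal R_m\asymp\frac{h^{2d-2-q}}N.
$$
*For $m\ge d$, we have $J_m=I$. If $h\to0$ and $N\to\infty$, then*
$$
\sqrt{d!\,Nh^{2-d}}\,\big(\hat\theta_N^{[\mathrm{SS}]}-\theta\big)\xrightarrow{d}\mathcal N(0,1).
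$$

**Remark 2.** For $d=4$, the SS estimator has asymptotic variance $h^2/(24N)$. Quadratic estimating functions reach the order $h^4/N$, cubic ones do not improve this order, and quartic ones reach the optimal order $h^5/N$.

## 4 Technical details

This section proves Theorem 3.3. We identify the innovations of (4) and then prove a sharp derivative inequality for polynomials in them.

### 4.1 Innovations of the exponential chain

We work in the algebra $\mathbb R[z]/(z^{d+1})$ with the derivation $\mathcal D=(z^2-z)\partial_z$. Identify $\mathbf X$ with $1+\sum_jX^{(j)}z^j$. Then (4) reads
$$
\mathrm d\mathbf X=(\mathcal D\mathbf X+\theta z^d)\,\mathrm dt+z\mathbf X\circ\mathrm dW.
$$
Since $z^d\mathbf X=z^d$, the process $\mathbf Y=\log\mathbf X$ solves $\mathrm d\mathbf Y=(\mathcal D\mathbf Y+\theta z^d)\,\mathrm dt+z\,\mathrm dW$. With $c_h=(1-e^{-dh})/d$, it follows that
$$
\boldsymbol\zeta_k:=\mathbf X_{t_k}\exp\big(-e^{h\mathcal D}\log\mathbf X_{t_{k-1}}\big)=\exp(\boldsymbol\xi_k+\theta c_hz^d)=\exp\boldsymbol\xi_k+\theta c_hz^d. \tag{8}
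$$
Here the $\boldsymbol\xi_k$ are independent copies of $\boldsymbol\xi=\sum_{j=1}^d\xi_jz^j=\int_0^he^{u\mathcal D}z\,\mathrm dW_u$. Given the previous state, the map $\mathbf X_{t_k}\mapsto\boldsymbol\zeta_k$ is an affine bijection that does not involve $\theta$. It therefore preserves $\mathcal P_m$.

Solving $\dot z=z^2-z$ gives $e^{u\mathcal D}z=\sum_je^{-u}(1-e^{-u})^{j-1}z^j$. With $\tau=1-e^{-h}$, the Itô isometry yields
$$
\xi_j=\tau^{j-1/2}G_j,\qquad\mathbf G\sim\mathcal N_d(\mathbf 0,\boldsymbol\Gamma_\tau),\qquad[\boldsymbol\Gamma_\tau]_{ij}=\int_0^1(1-\tau v)v^{i+j-2}\,\mathrm dv. \tag{9}
$$
The matrix $\boldsymbol\Gamma_\tau$ is continuous and positive definite for $\tau\in[0,1]$. For $h\le1$, we have $\tau\asymp c_h\asymp h$.

### 4.2 A sharp derivative inequality

Let $\mathcal V_m$ be the space of functions $\boldsymbol\xi\mapsto P(\exp\boldsymbol\xi)$ with $P\in\mathcal P_m$, and write $\partial_j=\partial/\partial\xi_j$.

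**Lemma 4.1.** *The operator $\partial_d$ maps $\mathcal V_m$ into itself, and*
$$
\|\partial_df\|_2\le C_0\tau^{q/2-d}\|f\|_2,\qquad f\in\mathcal V_m. \tag{10}
$$
*There is an $f_*\in\mathcal V_m$ with $\partial_df_*=1$ and $\|f_*\|_2\le C\tau^{d-q/2}$.*

**Proof.** Take $m$ variables with $z_i^{d+1}=0$, and let $\mathsf p_j=z_1^j+\dots+z_m^j$. Define
$$
E(\boldsymbol\xi)=\prod_{i=1}^m\exp\Big(\sum_j\xi_jz_i^j\Big)=\exp\Big(\sum_j\xi_j\mathsf p_j\Big).
$$
The coefficients of $E(\boldsymbol\xi)$ are exactly the monomials of degree at most $m$ in the coordinates of $\exp\boldsymbol\xi$. Hence $\mathcal V_m$ consists of the functions $\ell(E(\boldsymbol\xi))$, where $\ell$ is a linear functional. Since $\partial_jE=\mathsf p_jE$, this space is invariant under each $\partial_j$.

By Newton's identities (Macdonald, 1995, Section I.2), every symmetric polynomial in $m$ variables is a polynomial in $\mathsf p_1,\dots,\mathsf p_m$. Thus $\mathsf p_d$ is a linear combination of products $\mathsf p_{j_1}\cdots\mathsf p_{j_n}$ with $\sum_i j_i=d$ and all $j_i\le m$. Each product has $n\ge q$ factors.

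On $\mathcal V_m$, the operator $\partial_d$ is therefore the same linear combination of the operators
$$
\partial_{j_1}\cdots\partial_{j_n}=\tau^{n/2-d}\,\partial_{G_{j_1}}\cdots\partial_{G_{j_n}}.
$$
Elements of $\mathcal V_m$ are polynomials of degree at most $md$ in $\mathbf G$. On that finite-dimensional space, differentiation is bounded in $L^2$, uniformly in $\tau$. This proves (10).

For the second claim, let $\mathsf e_1,\dots,\mathsf e_m$ be the elementary symmetric polynomials, and write $d=(q-1)m+r$ with $1\le r\le m$. Let $\ell$ extract the coefficient of $\mathsf e_m^{q-1}\mathsf e_r$ from a symmetric polynomial expanded in the $\mathsf e_i$. This involves only terms of total degree $d$, which the truncation does not affect.

No $\mathsf p_j$ has a constant term, so $\ell$ vanishes on products of more than $q$ of them. Next, consider the identity
$$
\sum_{j\ge1}(-1)^{j-1}\frac{\mathsf p_jt^j}{j}=\log(1+\mathsf e_1t+\dots+\mathsf e_mt^m).
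$$
The monomial $\mathsf e_m^{q-1}\mathsf e_r$ occurs in exactly one term of the logarithmic series, the $q$-th. Hence $\ell(\mathsf p_d)\neq0$.

Put $f_*=\ell(E(\boldsymbol\xi))/\ell(\mathsf p_d)$. It equals $\xi_d$ plus a fixed combination of monomials $\xi_{j_1}\cdots\xi_{j_n}$ with $\sum_i j_i=d$ and $2\le n\le q$. So $\partial_df_*=1$, and (9) gives the bound on its norm. ∎

### 4.3 Proof of Theorem 3.3

*Information.* By (8), the variables $\log\boldsymbol\zeta_k$ form a Gaussian location model. Thus
$$
I(h)=c_h^2\tau^{1-2d}[\boldsymbol\Gamma_\tau^{-1}]_{dd}\asymp h^{3-2d}.
$$
Since $NI(h)$ is bounded below, the minimax risk of this model over $\Theta$ is $\mathcal R_*\asymp1/(NI(h))$.

Also, $J_m=c_h^2\sup_{f\in\mathcal V_m}(\mathbb E\,\partial_df)^2/\operatorname{Var}f$. Applying (10) to $f-\mathbb Ef$, and then testing with $f_*$, gives $J_m\asymp h^{2+q-2d}$. The score is affine in $\log\boldsymbol\zeta_k$, which is a polynomial of degree at most $d$ in $\boldsymbol\zeta_k$. Hence $J_m=I$ for $m\ge d$.

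*Upper bound on $\mathcal R_m$.* Write $f_*=P_*\circ\exp$ and set
$$
\hat\theta=\frac1{Nc_h}\sum_{k=1}^N\big(P_*(\boldsymbol\zeta_k)-\mathbb Ef_*(\boldsymbol\xi)\big).
$$
Under the diffusion, $P_*(\boldsymbol\zeta_k)=f_*(\boldsymbol\xi_k)+\theta c_h$. By (7), under any law in $\mathcal M_m(\theta)$ the summands minus $\theta c_h$ are martingale differences with conditional variance at most $2\operatorname{Var}f_*$. The risk is therefore at most $Ch^{2d-2-q}/N$.

*Lower bound on $\mathcal R_m$.* Fix $\theta_0\in\Theta$. Let $\kappa=c/\sqrt N$ with $c$ small, and put
$$
a=\kappa\tau^{d-q/2}/C_0,\qquad\theta_1=\theta_0+a/c_h.
$$
Since $d-1-q/2\ge0$, we have $\theta_1\in\Theta$. Let $T=e^{a\partial_d}$ be the shift of $\xi_d$ by $a$. By (10), the operator norms on $\mathcal V_m$ of $T-\mathrm{id}$ and of $T^{-1}$ are at most $2\kappa$ and $e^\kappa$. In particular, the functional $f\mapsto\mathbb E[Tf-f]$ has norm at most $2\kappa$.

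Let $\mathbf U=\boldsymbol\Gamma_\tau^{-1/2}\mathbf G$, a standard Gaussian vector. On polynomials of degree at most $md$ in $\mathbf U$, the form $\mathbb E[fg1_{\{\|\mathbf U\|\le1\}}]$ is an inner product that does not depend on $h$. Extend the functional to this space without increasing its norm, and represent it in this inner product. This gives a function $\psi$ with $|\psi|\le C\kappa$ and
$$
\mathbb E[(1+\psi)f]=\mathbb E[Tf],\qquad f\in\mathcal V_m.
$$
Taking $f=1$ shows that $1+\psi$ is a probability density relative to the law of $\boldsymbol\xi$. For small $c$, we also have
$$
\mathbb E[(1+\psi)f^2]\le(1+C\kappa)e^{2\kappa}\,\mathbb E[(Tf)^2]\le2\,\mathbb E[(Tf)^2].
$$

Generate a chain from (8) with parameter $\theta_0$, but with the law of each $\boldsymbol\xi_k$ tilted by $1+\psi$. By the last two displays, its law $\mathbb Q$ belongs to $\mathcal M_m(\theta_1)$. Its $\chi^2$ divergence from $\mathbb P_{\theta_0}\in\mathcal M_m(\theta_0)$ is at most $(1+C^2\kappa^2)^N-1\le1$ for small $c$. The total variation distance is then at most $1/2$, and Le Cam's two-point bound gives
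$$
\mathcal R_m\ge(\theta_1-\theta_0)^2/16\asymp h^{2d-2-q}/N.
$$

*The SS estimator.* By (8), minimizing (5) amounts to generalized least squares for the $\boldsymbol\zeta_k$, with covariance $\boldsymbol\Omega=\operatorname{Cov}(\exp\boldsymbol\xi)$. The unconstrained minimizer is an unbiased average of independent terms, with variance $1/(Nc_h^2[\boldsymbol\Omega^{-1}]_{dd})$.

By (9), the $j$-th coordinate of $\exp\boldsymbol\xi$ is $\tau^{j/2}(G_1^j/j!+O(\sqrt\tau))$ in $L^2$, and $\operatorname{Var}G_1\to1$. For a standard Gaussian $G$, the residual of $G^d/d!$ after regression on lower powers is the $d$-th Hermite polynomial divided by $d!$. Its variance is $1/d!$. Hence $h^d[\boldsymbol\Omega^{-1}]_{dd}\to d!$.

The standardized summands are Gaussian polynomials of degree at most $d$, so their fourth moments are bounded and Lyapunov's central limit theorem applies. The variance of the minimizer tends to zero, so the constraint to $\overline\Theta$ is asymptotically inactive. ∎

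## 5 Conclusion

In hypoelliptic Pearson diffusions, exact moments do not ensure efficient estimation. For every fixed order, there is a model in which that order misses the optimal rate. There are also models in which all orders together retain an arbitrarily small share of the information. The examples have affine coefficients and an exact splitting, so the loss is not caused by discretization.

These results do not affect the elliptic theory, and they make no claim about the Student Kramers oscillator of Pilipović et al. (2026). We have not determined the exact decay of $\rho_d$, nor whether the minimax bound $1/\rho$ extends from every finite $m$ to $m=\infty$.

## S1 Supplementary Material: Proofs

### S1.1 Proof of Proposition 2.1

Model (2) is an Ornstein–Uhlenbeck process on a stratified group, of the kind studied by Lust-Piquard (2010). It is written in the affine coordinates that come from an invertible derivation, a classical construction (see Scheuneman, 1974). We derive the facts we need.

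Let $\mathbb G$ be the simply connected group of $\mathfrak g$. Let $\delta_r=r^{\mathbf D}$ denote the dilations, which act on both $\mathfrak g$ and $\mathbb G$ as automorphisms. Define $\Psi(g)=g^{-1}\frac{\mathrm d}{\mathrm dr}\delta_rg\big|_{r=1}\in\mathfrak g$. Then
$$
\Psi(\exp\mathbf u)=\sum_{j\ge0}\frac{(-\operatorname{ad}_{\mathbf u})^j}{(j+1)!}\mathbf D\mathbf u,\qquad\Psi(gg')=\operatorname{Ad}_{g'^{-1}}\Psi(g)+\Psi(g').
$$
By the first formula, $\Psi\circ\exp$ is a triangular polynomial bijection with constant Jacobian, and it commutes with dilations. We use $\Psi$ to transport the group law to a polynomial product $\mathbf x\cdot\mathbf y$ on $\mathfrak g$. By the second formula, the fields $V_i(\mathbf x)=\mathbf v_i+[\mathbf x,\mathbf v_i]$ are the left-invariant fields of the $\mathbf v_i$. Moreover, $t\mathbf e$ is central and $\mathbf x\cdot t\mathbf e=\mathbf x+t\mathbf e$.

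Give the coordinates of $\mathfrak g_j$ weight $j$, and let $\mathcal W_n$ be the space of polynomials of weight at most $n$. The product commutes with dilations, so translations and dilations preserve $\mathcal W_n$. Also,
$$
\mathcal W_m\subset\mathcal P_m\subset\mathcal W_{sm}. \tag{S1}
$$

Let $\boldsymbol\varepsilon$ be the value at time one of the diffusion with generator $\frac12\sum_iV_i^2$, started at $\mathbf 0$. For $\theta=0$, the process $\widetilde{\mathbf X}_t=\delta_{e^t}\mathbf X_t$ solves $\mathrm d\widetilde{\mathbf X}=e^t\sum_iV_i(\widetilde{\mathbf X})\circ\mathrm dW^{(i)}$. It is therefore a time change of that diffusion, translated on the left by the initial state. For general $\theta$, the solution is shifted by $\theta c_t\mathbf e$, where now $c_t=(1-e^{-st})/s$. Brownian scaling gives
$$
\mathbf X_{t_k}=\delta_{e^{-h}}\mathbf X_{t_{k-1}}\cdot\delta_\sigma\boldsymbol\zeta_k,\qquad\boldsymbol\zeta_k=\boldsymbol\varepsilon_k+\theta b_h\mathbf e, \tag{S2}
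$$
with $\sigma^2=(1-e^{-2h})/2$ and $b_h=c_h\sigma^{-s}$. The $\boldsymbol\varepsilon_k$ are independent copies of $\boldsymbol\varepsilon$, and the $\boldsymbol\zeta_k$ are observable.

Write $|\mathbf y|=\sum_j\|\mathbf y_j\|^{1/j}$, where $\mathbf y_j$ is the component in $\mathfrak g_j$. Let $\partial$ denote differentiation along $\mathbf e$; it is a linear combination of products of the $V_i$. By the Gaussian heat kernel bounds (Varopoulos et al., 1992, Section IV.4), $\boldsymbol\varepsilon$ has a smooth density $p$ with
$$
p(\mathbf y)\ge ce^{-C|\mathbf y|^2},\qquad|\partial^jp(\mathbf y)|\le Ce^{-c|\mathbf y|^2},\quad j=0,1,2. \tag{S3}
$$

Let $M(\mathbf y)=\sup_{|t|\le1}|\partial^2p(\mathbf y+t\mathbf e)|$. For $|t|\le1$, Taylor's formula gives $0\le p+t\,\partial p+t^2M/2$. Taking $t^2=p/(p+M)$ yields $(\partial p)^2/p\le3(p+M)$, which is integrable. Thus $S=-\partial\log p$ belongs to $L^2(p)$, and
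$$
I(h)=b_h^2I_*,\qquad I_*=\|S\|_2^2\in(0,\infty).
$$

We can now check the assumptions for both models. The coefficients are affine and the nonlinear flow is the identity, which gives (A2), (A3) and (A6). Condition (A5) holds because $\mathbf e\ne\mathbf 0$. Formulas (8) and (S2), which are valid for all $h>0$, give smooth positive transition densities and hence (A1). They also show that $\theta$ only translates the transition law, so $\boldsymbol\Omega_h$ is free of $\theta$. The information for (4) was computed in Section 4.3.

As $h\to\infty$ in these formulas, the transition law converges from every starting point to the same law, which has a positive density and all moments. The process is Feller, so this is its unique invariant law, and it is ergodic. Since all transition laws are equivalent to it, Birkhoff's theorem holds from every starting point. This is (A4). ∎

### S1.2 Proof of Theorem 3.1

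Let $\Pi_n$ be the projection onto $\mathcal W_n$ in $L^2(p)$, and put $r_n=\|\Pi_nS\|_2^2/I_*$. By (S1) and (S2),
$$
r_m\le J_m(h)/I(h)\le r_{sm}.
$$
This proves the opening statements, with $\rho=\lim_nr_n$.

**Part 1.** If $s=1$, then $p$ is Gaussian and $S$ is linear. Let $s\ge2$ and $L(t)=\log p(t\mathbf e)$. By (S3), $-L(t)\asymp|t|^{2/s}$ for large $|t|$, in both directions. So $L$ is not a polynomial. Hence $S$ is not a polynomial, and $r_n<1$ for all $n$.

**Part 2.** If $s\le2$, then $p(\mathbf y)\le Ce^{-c\|\mathbf y\|}$. Suppose $f\in L^2(p)$ is orthogonal to all polynomials. The Fourier transform of $fp$ is then real-analytic and vanishes to infinite order at the origin, so $f=0$. Thus polynomials are dense and $\rho=1$.

Let $s\ge3$. We use a perturbation of Stieltjes type (see Akhiezer, 1965). The function $\exp(-(1-it)^{3/4})$ is analytic on the closed upper half-plane, where its modulus is at most $\exp(-|t|^{3/4}/3)$. By Cauchy's theorem, its real part $\phi$ is a nonzero Schwartz function on $\mathbb R$ whose moments all vanish.

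Write $\mathbf y=(\mathbf y',t)$, with $t$ the coordinate along $\mathbf e$, and consider
$$
\psi(\mathbf y',t)=\chi(\mathbf y')\phi(\lambda(t-t_0)),\qquad\chi\in C_c^\infty,\quad\lambda>0,\quad t_0\in\mathbb R.
$$
Each such $\psi$ integrates every polynomial to zero. Since $2/s<3/4$, the lower bound in (S3) gives
$$
|\psi|\le C_\psi\,p(\cdot-a\mathbf e)\qquad\text{for all }|a|\le1. \tag{S4}
$$

Suppose that $\int\psi S\,\mathrm d\mathbf y=0$ for all these $\psi$. Integrate by parts in $t$ and let $\chi$ concentrate at the origin. This gives $\int\phi'(\lambda(t-t_0))L(t)\,\mathrm dt=0$ for all $\lambda$ and $t_0$. Because $\phi$ is real and nonzero, the Fourier transform of $\phi'$ is nonzero at a pair of points $\pm\omega_0\neq0$. Varying $\lambda$ shows that the Fourier transform of the tempered distribution $L$ is supported at the origin. Then $L$ is a polynomial, which we excluded in part 1.

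Hence some $\psi/p\in L^2(p)$ is orthogonal to all polynomials but not to $S$, and $\rho<1$. After multiplying this $\psi$ by a suitable constant, we have
$$
\|S+\psi/p\|_2^2<I_*. \tag{S5}
$$

**Part 3, lower bounds.** Let $\psi$ be any continuous function that satisfies (S4) and integrates every element of $\mathcal W_{sm}$ to zero, with $\mathcal W_\infty=\mathcal P_\infty$. For small $a_0$ and $|a|\le a_0$,
$$
\tilde p_a=p(\cdot-a\mathbf e)+a\psi
$$
is a density whose ratio to $p(\cdot-a\mathbf e)$ lies in $[1/2,2]$.

Fix $\theta_0\in\Theta$ and put $\theta=\theta_0+a/b_h$. As $s\ge2$, we have $\inf_{h\le1}b_h>0$, so $\theta\in\Theta$ for all $h$ when $a_0$ is small. In (S2), let the variables $\boldsymbol\zeta_k-\theta_0b_h\mathbf e$ be independent with density $\tilde p_a$. By (S1) and the invariance of $\mathcal W_{sm}$, the resulting chain belongs to $\mathcal M_m(\theta)$.

The Fisher information $\tilde I(a)$ of the family $\tilde p_a$ satisfies
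$$
\tilde I(a)\le\frac{\|S+\psi(\cdot+a\mathbf e)/p\|_2^2}{1-C_\psi|a|}\longrightarrow\|S+\psi/p\|_2^2\qquad(a\to0),
$$
by (S4) and dominated convergence. The van Trees inequality (Gill and Levit, 1995), with the cosine-squared prior on $[-a_0,a_0]$, gives
$$
b_h^2\mathcal R_m\ge\Big(N\sup_{|a|\le a_0}\tilde I(a)+\pi^2/a_0^2\Big)^{-1}.
$$
Letting $N\to\infty$ and then $a_0\to0$, we obtain
$$
\liminf NI(h)\mathcal R_m\ge I_*/\|S+\psi/p\|_2^2. \tag{S6}
$$

For $m=\infty$ and $s\ge3$, combine (S6) with (S5). For finite $m$, the space $\mathcal W_{sm}^\perp$ has finite codimension, so $C_c^\infty\cap\mathcal W_{sm}^\perp$ is dense in it. We can thus choose $\psi/p$ in this intersection arbitrarily close to $\Pi_{sm}S-S$. The right side of (S6) then approaches $1/r_{sm}\ge1/\rho$. With $\psi=0$, the chains are the diffusion itself, and the same argument gives $\liminf NI(h)\mathcal R_*\ge1$.

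**Part 3, upper bound.** Approximate $S$ in $L^2(p)$ by a function in $C_c^\infty$, then center and rescale it. Given $\epsilon>0$, this yields a bounded $\varphi$ with bounded derivatives such that
$$
\mathbb E\varphi(\boldsymbol\varepsilon)=0,\qquad\mathbb E\,\partial\varphi(\boldsymbol\varepsilon)=1,\qquad\mathbb E\varphi(\boldsymbol\varepsilon)^2\le I_*^{-1}+\epsilon.
$$
Let $\bar a$ be the sample mean estimator of $a=\theta b_h$, based on the coordinate of $\boldsymbol\zeta_k-\mathbb E\boldsymbol\varepsilon$ along $\mathbf e$. Its error $\Delta=\bar a-a$ satisfies $\|\Delta\|_4=O(N^{-1/2})$.

Put $\hat a=\bar a+N^{-1}\sum_k\varphi(\boldsymbol\zeta_k-\bar a\mathbf e)$. By Taylor's formula,
$$
\hat a-a=\frac1N\sum_k\varphi(\boldsymbol\varepsilon_k)+\Delta\Big(1-\frac1N\sum_k\partial\varphi(\boldsymbol\varepsilon_k)\Big)+O(\Delta^2).
$$
The last two terms are $O(1/N)$ in $L^2$, uniformly in $\theta$ and $h$. Hence $\limsup NI(h)\mathcal R_*\le1+\epsilon I_*$, and $\epsilon$ is arbitrary.

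**Part 4.** Let $T_n(\mathbf x)$ map $f\in\mathcal F$ to the terms of weight at most $n$ in the Taylor series of $\mathbf y\mapsto f(\mathbf x\cdot\mathbf y)$ at $\mathbf 0$. These linear maps are analytic in $\mathbf x$. Outside a Lebesgue null set, each of them therefore has its maximal rank. Fix $\mathbf x$ outside this set. By analyticity, $T_n(\mathbf x)$ is injective for large $n$, so the kernels of the $T_n(\mathbf x')$ form a finite flag that varies continuously for $\mathbf x'$ near $\mathbf x$.

Choose a continuous basis $f_j^{\mathbf x'}$ of $\mathcal F$ adapted to this flag. Let $P_j$ be the lowest-weight Taylor term of $\mathbf y\mapsto f_j^{\mathbf x}(\mathbf x\cdot\mathbf y)$, and let $n_j$ be its weight. The polynomials $P_j$ are linearly independent.

By (S2), the state following $\mathbf x$ is $\mathbf x_h\cdot\delta_\sigma\boldsymbol\varepsilon$, where $\mathbf x_h=\delta_{e^{-h}}\mathbf x+\theta c_h\mathbf e\to\mathbf x$. Taylor's formula and the growth assumption give
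$$
\sigma^{-n_j}f_j^{\mathbf x_h}(\mathbf x_h\cdot\delta_\sigma\boldsymbol\varepsilon)\longrightarrow P_j(\boldsymbol\varepsilon)\quad\text{in }L^2.
$$
So the projections of $S$ onto the corresponding spans converge. The integrand of (6), divided by $I(h)$, thus has a limit that is at most $\rho$. It is always at most one and $\nu_\theta$ has a density, so dominated convergence completes the proof. ∎

### S1.3 Proof of Theorem 3.2

The inequality $\rho_d<1$ follows from Theorem 3.1. For the limit, we show that Brownian paths of small range make the Fisher information large. Paths of large range spread the density so widely that no polynomial can follow the score. We begin with a lemma that supplies the latter paths. Let $W$ be a Brownian motion and $\gamma$ the standard normal density.

**Lemma S1.** *There is an absolute constant $c>0$ with the following property. Let $R^2$ be a positive integer, let $|w|\le R$, and let $\mu$ be a probability measure on $[-R,R]$. Let $\mathcal E$ be the event that $\sup_{t\le1}|W_t|\le R+4/R$ and, for all Borel $f\ge0$,*
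$$
\int_0^1f(W_t)\,\mathrm dt\ge c\operatorname{av}_{[-R,R]}f+c\int\operatorname{av}_{[x-1/R,\,x+1/R]}f\ \mu(\mathrm dx). \tag{S7}
$$
*Then $\gamma(w)\,\mathbb P(\mathcal E\mid W_1=w)\ge c^{R^2}$.*

**Proof.** Put $T=R^2$ and consider the Brownian motion $RW_{t/T}$ on $[0,T]$. For integers $|j|\le T$, let $\mu_j$ be the mass of the points $x$ for which $Rx$ rounds to $j$.

Choose integers $j_0=0,j_1,\dots,j_{12T-1}$ in $[-T,T]$, with steps of size at most one and with $|j_{12T-1}-Rw|\le1/2$. We require that each $j$ occurs at least $1+T\mu_j$ times before the last index. To achieve this, go to $-T$, sweep to $T$ while waiting $\lceil T\mu_j\rceil$ steps at each $j$, and then go to the endpoint and stay there. The endpoint is reached within $8T+1$ steps.

Divide $[0,T]$ into $12T$ equal intervals. On interval $i<12T-1$, ask that a path starting within $1/2$ of $j_i$

- stays within $4$ of $j_i$,
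- collects local time at least $c$ at every point of $[j_i-2,j_i+2]$, and
- ends within $1/2$ of $j_{i+1}$.

For small $c$, this has probability bounded below uniformly. Indeed, with positive probability the increment hits both $\pm3$, stays in $(-7/2,7/2)$, and ends in any prescribed cell of a fixed grid of mesh $1/4$ in $[-2,2]$. Its local time is then continuous and positive on $[-5/2,5/2]$, by the Ray–Knight theorem (Revuz and Yor, 1999, Chapter XI).

On the last interval, ask that the path stays within $4$ of $j_{12T-1}$ and ends at $Rw$. The corresponding killed transition density is bounded below. The Markov property now gives the bound $c^T$. On these paths, the total local time is at least $c\sum_j(1+T\mu_j)1_{[j-2,j+2]}$, and scaling back gives (S7). ∎

**Coordinates.** Put $n=d-2$, and let $\mathcal Q_n$ be the space of univariate polynomials of degree at most $n$. For $a$ in the dual space $\mathcal Q_n^*$, write $a_j=a(x^j)$. Define a group law on $\mathbb R\times\mathcal Q_n^*$ by
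$$
(w,a)(w',a')=\big(w+w',\ g\mapsto a(g)+a'(g(w+\cdot))\big).
$$
The fields $\partial_w$ and $\sum_jw^j\partial_{a_j}$ are left-invariant and generate the filiform algebra. This group is therefore isomorphic to the one in Section S1.1. The isomorphism commutes with dilations, so it and its inverse are polynomial. It turns $\partial$ into a multiple of $\partial/\partial a_n$, which spans the center.

None of this changes $\rho_d$. We may thus take $\partial=\partial/\partial a_n$ and
$$
\boldsymbol\varepsilon=(W_1,A),\qquad A(g)=\int_0^1g(W_t)\,\mathrm dW'_t,
$$
with independent Brownian motions $W$ and $W'$. Since $\mathbb E[SP]=\mathbb E[\partial P]$ for polynomials $P$,
$$
\sqrt{\rho_d}=I_*^{-1/2}\sup_{P\ne0}\frac{|\mathbb E\,\partial P(\boldsymbol\varepsilon)|}{\|P\|_2}. \tag{S8}
$$
Below, $n$ is large and constants do not depend on $n$.

**Step 1: size of the score.** We show that, with absolute constants,
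$$
(cn)^n\le I_*\le\|S\|_4^2\le(Cn)^n. \tag{S9}
$$
We use the small-ball bounds $ce^{-C/t^2}\le\mathbb P(\sup_{[0,1]}|W|\le t)\le Ce^{-c/t^2}$.

The density of $A_n=A(x^n)$ is at most $\frac12\mathbb E|S|\le\frac12\sqrt{I_*}$. Given $W$, the variable $A_n$ is centered Gaussian with variance at most $\sup|W|^{2n}$. Therefore
$$
n^{-n/2}\sqrt{I_*}\ge\mathbb P\big(|A_n|\le n^{-n/2}\big)\ge\tfrac12\mathbb P\big(\sup|W|\le n^{-1/2}\big)\ge ce^{-Cn}.
$$
This is the lower bound.

Given $W$, the vector $A$ is Gaussian. Its score in the direction $a_n$ is centered Gaussian with variance $1/V$, where $V$ is the minimum of $\int_0^1g(W_t)^2\mathrm dt$ over monic $g$ of degree $n$. The score $S$ is the conditional expectation of this score given $\boldsymbol\varepsilon$. Hence $\mathbb ES^4\le3\,\mathbb EV^{-2}$.

Let $\Delta$ be the length of the range of $W$, and let $H\ge\Delta$ be its Hölder seminorm of order $1/4$. By Chebyshev's extremal theorem, a monic $g$ reaches modulus at least $2(\Delta/4)^n$ on the range. By Markov's polynomial inequality, $|g|\ge(\Delta/4)^n$ at points of the range within $\Delta/(4n^2)$ of the maximizer. The path spends time at least $(\Delta/(4n^2H))^4$ there. Thus
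$$
V^{-1}\le(4/\Delta)^{2n}(4n^2H/\Delta)^4.
$$
The small-ball bound gives $\mathbb E\Delta^{-j}\le(Cj)^{j/2}$, and $H$ has all moments. The Cauchy–Schwarz inequality now gives $\mathbb EV^{-2}\le(Cn)^{2n}$, which proves (S9).

**Step 2: a set of high probability.** Fix an integer $\Lambda\ge1$ and put $R_0=\sqrt{\Lambda n}$. Define
$$
\mathcal B=\Big\{(w,a):\ |w|\le R_0,\ \ |a(g)|\le R_0\max_{[-R_0/2,R_0/2]}|g|\ \text{ for all }g\in\mathcal Q_n\Big\}.
$$
Given $W$, the variable $\sup_gA(g)^2/\int_0^1g(W_t)^2\mathrm dt$ has the $\chi^2_{n+1}$ law. Hence, with $C$ absolute,
$$
\mathbb P(\boldsymbol\varepsilon\notin\mathcal B)\le\mathbb P(\sup|W|>R_0/2)+\mathbb P(\chi^2_{n+1}>\Lambda n)\le C^ne^{-\Lambda n/8}. \tag{S10}
$$
In Steps 3 and 4, constants and $o(\cdot)$ terms may depend on $\Lambda$.

**Step 3: a lower bound on the density.** Write $|g|_R^2=\operatorname{av}_{[-R,R]}g^2$. We use the inequality
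$$
|g(z)|\le C\sqrt n\,e^{Cn|\operatorname{Im}z|/R}\,|g|_R,\qquad g\in\mathcal Q_n,\quad z\in\mathbb C,\quad|z|\le2R/3. \tag{S11}
$$
For real $|z|\le3R/4$, it holds because the orthonormal Legendre polynomials are uniformly bounded on $[-3/4,3/4]$ (Szegő, 1975, Theorem 7.3.3). The complex case follows by rescaling Bernstein's bound $|g(z)|\le|z+\sqrt{z^2-1}|^n\max_{[-1,1]}|g|$ to the interval $[-3R/4,3R/4]$.

Let $L_0,\dots,L_n$ be the Legendre polynomials that are orthonormal for $|\cdot|_{R_0}$. Their leading coefficients satisfy $0<l_j\le(2/R_0)^j$. We identify $a$ with the vector $\mathbf u$ given by $u_j=a(L_j)$, so that $\partial=l_n\,\partial/\partial u_n$. In these coordinates, the density of $\boldsymbol\varepsilon$ is
$$
p(w,\mathbf u)=\gamma(w)\,\mathbb E\Big[(2\pi)^{-(n+1)/2}(\det\mathbf M)^{-1/2}e^{-\mathbf u^\top\mathbf M^{-1}\mathbf u/2}\,\Big|\,W_1=w\Big].
$$
Here $M_{ij}=\int_0^1L_i(W_t)L_j(W_t)\,\mathrm dt$, and $\mathbf u^\top\mathbf M^{-1}\mathbf u=\sup_g\mathbf u(g)^2/\int_0^1g(W_t)^2\mathrm dt$.

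Fix $(w,\mathbf u)\in\mathcal B$ and $\mathbf y\in\mathbb R^{n+1}$ with $y_0=y_1=0$. By the Hahn–Banach and Riesz theorems, there is a probability measure $\mu$ on $[-R_0/2,R_0/2]$ with $\mathbf u(g)^2\le R_0^2\int g^2\mathrm d\mu$ for all $g\in\mathcal Q_n$. Apply Lemma S1 with this $\mu$ and some $R\ge R_0$, and put $R'=R+4/R$.

On $\mathcal E$, the Chebyshev polynomials of $[-R',R']$ are bounded by one along the path. By Hadamard's inequality, their Gram determinant is at most one. Comparing leading coefficients gives $\det\mathbf M\le C^n(R'/R_0)^{n(n+1)}$. Consequently,
$$
-\log p(w,\mathbf u+\mathbf y)\le CR^2+n^2\log\frac{R'}{R_0}+\sup_{\mathcal E}\sup_g\frac{\mathbf u(g)^2+\mathbf y(g)^2}{\int_0^1g(W_t)^2\mathrm dt}. \tag{S12}
$$
We use two choices of $R$.

*(a) Take $R=R_0$.* The first two terms of (S12) are $O(n)$, and $\mathbf y(g)^2\le\|\mathbf y\|^2|g|_R^2$.

To bound $\mathbf u(g)$, let $r=\lceil3\log n/\log\log n\rceil$ and $|x|\le R/2$. Let $g_x$ be the Taylor polynomial of $g$ at $x$ of degree $r-1$. Apply (S11) and Cauchy's estimates on the circle of radius $r/R$ around $x$. On the interval $B_x=[x-1/R,x+1/R]$, this gives
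$$
|g-g_x|\le C\sqrt n\,e^{Cr}r^{-r}|g|_R\le|g|_R/n.
$$
Now apply (S11) to $g_x$ on $B_x$, with $r$ in place of $n$:
$$
g(x)^2=g_x(x)^2\le Cr\operatorname{av}_{B_x}g_x^2\le Cr\big(\operatorname{av}_{B_x}g^2+|g|_R^2\big).
$$
Integrating against $\mu$ and using (S7) gives $\mathbf u(g)^2\le Cnr\int_0^1g(W_t)^2\mathrm dt$ on $\mathcal E$. Since $r=o(\log n)$,
$$
-\log p(w,\mathbf u+\mathbf y)\le o(n\log n)+C\|\mathbf y\|^2.
$$

*(b) If $\|\mathbf y\|\ge1$, take $R^2=\lceil n^{7/3}\|\mathbf y\|^{2/3}\rceil$.* Then $R\ge2R_0$. By (S11) and Cauchy's estimates on circles of radius $R/n$, we have on $[-R_0,R_0]$
$$
|g|\le C\sqrt n\,|g|_R,\qquad|g''|\le Cn^{5/2}R^{-2}|g|_R.
$$
Hence $\mathbf u(g)^2\le Cn^2|g|_R^2$. Since $\mathbf y$ vanishes on affine functions,
$$
\mathbf y(g)^2\le\|\mathbf y\|^2R_0^4\max_{[-R_0,R_0]}|g''|^2\le C\|\mathbf y\|^2n^7R^{-4}|g|_R^2\le CR^2|g|_R^2.
$$
Also $n^2\log R'\le CR^2$, because $n^2\le R^{12/7}$. So (S7) and (S12) give
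$$
-\log p(w,\mathbf u+\mathbf y)\le Cn^{7/3}\|\mathbf y\|^{2/3}.
$$

To combine (a) and (b), put $\Phi(t)=\min(t^2,n^{7/3}|t|^{2/3})$. This is a concave function of $t^2$, so $\Phi(\|\mathbf y\|)\le\sum_j\Phi(y_j)$. We obtain, with $\omega=e^{-C\Phi}$,
$$
p(w,\mathbf u+\mathbf y)\ge n^{-o(n)}\prod_{j=2}^n\omega(y_j). \tag{S13}
$$
Let $\mathcal B'$ be the set of points obtained from $\mathcal B$ by changing $u_n$ by at most one. Since $\Phi(t+t')\le2\Phi(t)+2$ for $|t'|\le1$, inequality (S13) holds for all $(w,\mathbf u)\in\mathcal B'$ after increasing $C$.

**Step 4: a pointwise bound on polynomials.** We use a quantitative form of Krein's logarithmic integral argument (see Akhiezer, 1965). Put $\eta=n^{-7/4}$. For nonreal $z$ with $|z|\le2\eta$, let $\pi_z$ be the Cauchy law with center $\operatorname{Re}z$ and scale $|\operatorname{Im}z|$. Then $\pi_z(|t|>x)\le C\eta/x$, so
$$
\int\Phi\,\mathrm d\pi_z\le C\eta\int_0^\infty\frac{\Phi'(x)}x\,\mathrm dx=4C\eta\,n^{7/4}=4C.
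$$
Let $g$ be a nonzero real polynomial of any degree. The Poisson inequality for $\log|g|$, followed by Jensen's inequality, gives
$$
\log|g(z)|^2\le\int\log g^2\,\mathrm d\pi_z\le C+\log\int g^2\omega\,\mathrm d\pi_z\le C+\log\Big(\frac1{|\operatorname{Im}z|}\int g^2\omega\,\mathrm dt\Big).
$$
Average this over the circle of radius $\eta$ around a point $z_0$ with $|z_0|\le\eta$. The mean of $-\log|\operatorname{Im}z|$ on that circle is $\log(2/\eta)$. By subharmonicity, $|g(z_0)|^2\le C\eta^{-1}\int g^2\omega\,\mathrm dt$. With Cauchy's estimate, we get
$$
g(0)^2\le C\eta^{-1}\int g^2\omega\,\mathrm dt,\qquad g'(0)^2\le C\eta^{-3}\int g^2\omega\,\mathrm dt. \tag{S14}
$$
The constants do not depend on the degree of $g$.

Now let $P$ be any polynomial in $(w,\mathbf u)$, and define $F\ge0$ by
$$
F(w,u_0,u_1)^2=\int P^2p\ \mathrm du_2\cdots\mathrm du_n.
$$
Apply (S14) to $P(w,\mathbf u+\mathbf y)$ successively in $y_n,\dots,y_2$, and then use (S13). For $(w,\mathbf u)\in\mathcal B'$, this gives
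$$
|\partial P(w,\mathbf u)|^2\le l_n^2\,C^n\eta^{-n-1}n^{o(n)}F^2\le n^{3n/4+o(n)}F(w,u_0,u_1)^2, \tag{S15}
$$
because $l_n^2\le(4/n)^n$.

By (S3) for the three-dimensional group with $n=1$, the vector $(W_1,A_0,A_1)$ has a bounded density. Since $u_0=a_0$ and $u_1=\sqrt3\,a_1/R_0$, the marginal density of $(w,u_0,u_1)$ is at most $CR_0$. The Lebesgue integral of $F^2$ equals $\|P\|_2^2$, so the Cauchy–Schwarz inequality gives
$$
\mathbb EF\le C\sqrt{R_0}\,\|P\|_2. \tag{S16}
$$

**Step 5: conclusion.** Let $\chi=(1-\operatorname{dist})_+$, where $\operatorname{dist}$ is the distance to $\mathcal B$ along the $u_n$-line through the point, taken as infinite if the line misses $\mathcal B$. Then $\chi=1$ on $\mathcal B$, $\chi=0$ outside $\mathcal B'$, and $|\partial\chi|\le l_n\le1$. Integration by parts along these lines gives
$$
\mathbb E\,\partial P=\mathbb E[\chi\,\partial P]+\mathbb E\big[P\big((1-\chi)S+\partial\chi\big)\big].
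$$
By (S15), (S16) and Hölder's inequality,
$$
\frac{|\mathbb E\,\partial P|}{\|P\|_2}\le n^{3n/8+o(n)}+1+\|S\|_4\,\mathbb P(\boldsymbol\varepsilon\notin\mathcal B)^{1/4}.
$$
Insert this in (S8), and use (S9) and (S10). For a constant $C_1$ that does not depend on $\Lambda$,
$$
\sqrt{\rho_d}\le n^{-n/8+o(n)}+C_1^ne^{-\Lambda n/32}.
$$
Thus $\limsup_{d\to\infty}\rho_d^{1/d}\le C_1^2e^{-\Lambda/16}$. Letting $\Lambda\to\infty$ proves the theorem. ∎
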